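\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\stat}{stat}
\DeclareMathOperator*{\argstat}{arg\,stat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathscr{X}}
\newcommand{\cU}{\mathscr{U}}
\newcommand{\cO}{\mathscr{O}}
\newcommand{\cR}{\mathscr{R}}
\newcommand{\cS}{\mathscr{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Wp}{\overline{W}}
\newcommand{\Wu}{\widetilde{W}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{When characteristics suffice in stationary action problems\\ for potentials with bounded Hessian}
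\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Trajectories of a conservative system can be sought by making the action stationary over velocity trajectories, or by making the action along characteristics stationary over the initial momentum. Basco, Dower, McEneaney and Yegorov showed that the two problems agree if stationarity in the momentum is imposed at every time. For $C^2$ potentials with bounded Hessian on a Hilbert space, we show that two sufficiently close times are enough, with a spacing that is optimal in dimension at least two. For $C^3$ potentials with bounded Hessian in finite dimensions, we determine when no side condition is needed. The two value functions coincide for all terminal costs and all horizons less than $T$ if and only if the potential is an orthogonal sum of a harmonic oscillator and a potential with no conjugate times before $T$. Otherwise, for some quadratic terminal cost, they differ almost everywhere on a nonempty open set. If such a potential is also bounded below, they coincide for all terminal costs and all horizons exactly when it is a polynomial of degree at most two.
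\end{abstract}

\section{Introduction}

Hamilton's principle allows two point boundary value problems for conservative systems to be treated as control problems, with the boundary data encoded in a terminal cost \cite{MD15}. On long horizons the action need not have a minimum. The infimum is then replaced by the \emph{stat} operation \cite{MD17}, which gives a possibly set-valued value function $\Wu_T$.

Motivated by the characteristics based representations of \cite{YD21}, Basco, Dower, McEneaney and Yegorov \cite{BDMY} introduced a second value function $\Wp_T$. Here the action is evaluated only along characteristics, and is made stationary over the initial momentum. This replaces a space of paths by the state space, but it may create stationary points that violate the terminal condition. Their main theorem \cite[Theorem 4.11]{BDMY} states that the two problems are equivalent if stationarity in the momentum is required at \emph{every} time along the characteristic. Alternatively, a second vector equation can be imposed at the initial time \cite[Theorem 4.15]{BDMY}. Both results assume $C^4$ data and bounds on the derivatives of the potential of orders two to four. They leave open how much of the side condition is needed, and for which systems $\Wp_T=\Wu_T$. We know of no later work that settles these questions.

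Theorem \ref{thm:times} addresses the first question for $C^2$ potentials $V$ with bounded Hessian on a Hilbert space, and $C^1$ terminal costs. If $\nabla^2V\le\omega^2\M$, where $\M$ is the inertia operator, then stationarity at two times less than $\pi/\omega$ apart is enough, and one of them may be the terminal time, where it is automatic. In dimension at least two, no other set of times works for all potentials with this bound. The extra vector equation can also be replaced by one scalar equation.

Our main result, Theorem \ref{thm:main}, answers the second question for $C^3$ potentials with bounded Hessian in any finite dimension. The identity $\Wp_T=\Wu_T$ holds for all terminal costs and all horizons less than $T$ exactly when the system decouples into a harmonic oscillator and a system without conjugate times before $T$. In every other case there is a quadratic terminal cost for which $\Wp_T$ has a differentiable branch that is a strict supersolution of the Hamilton--Jacobi--Bellman (HJB) equation and lies outside $\Wu_T$ almost everywhere. Among such potentials that are bounded below, only polynomials of degree at most two give equality for all terminal costs and horizons. The mass-spring example of \cite{BDMY} is therefore exceptional.

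Several ingredients come from earlier work. That the momentum gradient of the cost solves the linearized equation of motion is \cite[Proposition 4.8]{BDMY}; Theorem \ref{thm:times} combines it with a classical Sturm comparison. Our description of conjugate times is a form of the Morse index theorem \cite{Mil}, and the use of points of locally constant multiplicity follows Warner \cite{War}. The splitting is a Newtonian relative of the rigidity of \emph{Wiedersehen} manifolds, and its last step adapts the averaging of the index form used by Green and Berger \cite{Gre,Bes}. Lemma \ref{lem:hopf} is in the spirit of the Hopf-type rigidity theorems for Newton's equations in \cite{BP,Bia}. The versions needed here are proved in full.

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:traj} treats individual trajectories, and Section \ref{sec:value} compares the value functions. Section \ref{sec:ex} gives examples in dimension one and in infinite dimensions. Two lemmas are proved in the Appendix.

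\section{Preliminaries and main assumptions}\label{sec:prelim}

Let $\cX$ be a real Hilbert space, let $\M$ be a bounded, self-adjoint, coercive operator on $\cX$, and put $\cU[t,T]\doteq L^2([t,T];\cX)$. Derivatives are Fr\'echet derivatives, and $^*$ denotes the adjoint. The standing assumptions are
\begin{equation}\label{eq:ass}
V\in C^2(\cX;\R),\qquad K\doteq\sup_{x\in\cX}\|\nabla^2V(x)\|<\infty,\qquad \psi\in C^1(\cX;\R).
\end{equation}
We write $\omega>0$ for any constant such that $\nabla^2V(x)\le\omega^2\M$ for all $x$. The Hamiltonian is $H(x,p)\doteq V(x)+\frac12\ip{p}{\M^{-1}p}$. For a differentiable function $F$, $\argstat F$ is the set of zeros of $DF$, and $\stat F$ is the image of that set under $F$.

For $0\le t\le T$, $x\in\cX$ and $u\in\cU[t,T]$, define
\[
J_T(t,x,u)\doteq\int_t^T\tfrac12\ip{u_s}{\M u_s}-V(x_s)\,ds+\psi(x_T),\qquad x_s\doteq x+\int_t^su_\sigma\,d\sigma .
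\]
The characteristic with initial data $(x,p)$ is the solution of
\begin{equation}\label{eq:char}
\dot{\bar x}_s=\bar u_s\doteq-\M^{-1}\bar p_s,\qquad \dot{\bar p}_s=\nabla V(\bar x_s),\qquad(\bar x_t,\bar p_t)=(x,p),
\end{equation}
and its cost is $\bar J_T(t,x,p)\doteq J_T(t,x,\bar u)$. The two value functions of \cite{BDMY} are the sets
\[
\Wu_T(t,x)\doteq\stat_{u\in\cU[t,T]}J_T(t,x,u),\qquad \Wp_T(t,x)\doteq\stat_{p\in\cX}\bar J_T(t,x,p).
\]

Replacing the inner product by $\ip{\cdot}{\M\,\cdot}$ and $p$ by $\M^{-1}p$ reduces all of our results to the case $\M=I$. \emph{This normalization is used in the rest of this section, and in all lemmas and proofs.} We work with the horizon $h=T-t$ and the initial velocity $v=-p$. For $z=(x,v)$, let
\[
\Phi_h(z)=(y(h,z),w(h,z))
\]
be the flow of $\dot y=w$, $\dot w=-\nabla V(y)$. By \eqref{eq:ass}, it is globally defined and $C^1$, and $D_z\Phi_h$ is bounded in $z$ for each $h$. It preserves $H$, and it is $C^2$ if $V$ is $C^3$. Define the following functions of $(h,z)$:
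\begin{gather*}
A\doteq D_xy,\qquad B\doteq D_vy,\qquad \dot B\doteq\partial_hB=D_vw,\qquad r\doteq w+\nabla\psi(y),\\
G\doteq\int_0^h\tfrac12\|w(s,z)\|^2-V(y(s,z))\,ds+\psi(y(h,z)).
\end{gather*}
Thus $\bar J_T(t,x,p)=G(T-t,x,-p)$, and $r$ is the residual in the terminal condition. A \emph{Jacobi field} is a solution of $\ddot\xi+\nabla^2V(y(s,z))\,\xi=0$. The next lemma collects standard facts.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] A control $u$ is stationary for $J_T(t,x,\cdot)$ if and only if $u_s=w(s-t,x,v)$ a.e.\ for some $v$ with $r(T-t,x,v)=0$.
\item[(b)] With differentials taken in $(h,x,v)$,
\begin{equation}\label{eq:dG}
dG=\ip{r}{dy}-\ip{v}{dx}-H(x,v)\,dh .
\end{equation}
In particular, $\nabla_vG=B^*r$ and $\Wu_T(t,x)\subset\Wp_T(t,x)$.
\item[(c)] The Jacobi field with $\xi(h)=0$ and $\dot\xi(h)=b$ satisfies $\xi(0)=-B^*b$ and $\dot\xi(0)=A^*b$. The operator $\dot B$ maps $\ker B$ bijectively onto $\ker B^*$, with inverse $A^*|_{\ker B^*}$. The operator $B^*\dot B$ is self-adjoint.
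\end{enumerate}
\end{lemma}

\begin{proof}
The gradient of $J_T(t,x,\cdot)$ at $u$ is $s\mapsto u_s-\int_s^T\nabla V(x_\sigma)\,d\sigma+\nabla\psi(x_T)$. This gives (a).

Under a variation of $z$, the integrand in $G$ varies by $\ip{w}{\delta w}-\ip{\nabla V(y)}{\delta y}=\frac{d}{ds}\ip{w}{\delta y}$. Also $\partial_hG=\ip{r}{w}-H$ and $\partial_hy=w$. This gives (b).

For Jacobi fields $\xi,\eta$, the Wronskian $\ip{\dot\xi}{\eta}-\ip{\xi}{\dot\eta}$ is constant. For $\xi$ as in (c) and $(\eta(0),\dot\eta(0))=(\alpha,\beta)$, this reads $\ip{b}{A\alpha+B\beta}=\ip{\dot\xi(0)}{\alpha}-\ip{\xi(0)}{\beta}$, which proves the first assertion. It follows that $\ker B$ and $\ker B^*$ consist of the vectors $\dot\xi(0)$ and $\dot\xi(h)$, respectively, for the Jacobi fields $\xi$ vanishing at $0$ and $h$. This proves the second assertion. The third is the vanishing of the Wronskian of two fields that vanish at $0$.
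\end{proof}

\section{Characterization of stationary trajectories}\label{sec:traj}

Given a characteristic \eqref{eq:char} and $s\in[t,T]$, consider the condition
\begin{equation}\label{eq:test}
\bar p_s\in\argstat_{q\in\cX}\bar J_T(s,\bar x_s,q).
\end{equation}
It always holds at $s=T$, because $\bar J_T(T,x,q)=\psi(x)$.

\begin{theorem}\label{thm:times}
Assume \eqref{eq:ass} and $\nabla^2V\le\omega^2\M$. Let $0\le t<T$ and $x,p\in\cX$, and let $\bar x,\bar p,\bar u$ be given by \eqref{eq:char}. The following are equivalent:
\begin{enumerate}
\item[(i)] $\bar u\in\argstat_{u\in\cU[t,T]}J_T(t,x,u)$;
\item[(ii)] \eqref{eq:test} holds for all $s\in[t,T]$;
\item[(iii)] \eqref{eq:test} holds at more than $\omega(T-t)/\pi$ distinct times in $[t,T)$;
\item[(iv)] \eqref{eq:test} holds at two times $s_1,s_2\in[t,T]$ with $0<s_2-s_1<\pi/\omega$;
\item[(v)] \eqref{eq:test} holds at $s=t$, and $-\partial_t\bar J_T+H(x,\nabla_x\bar J_T)=0$ at the point $(t,x,p)$.
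\end{enumerate}
\end{theorem}

\begin{proof}
Every final segment of the characteristic has the same residual $r$. Let $\xi$ be the Jacobi field along $\bar x$ with $\xi(T)=0$ and $\dot\xi(T)=r$. By Lemma \ref{lem:basic}, (i) means $r=0$, and
\[
\nabla_p\bar J_T(s,\bar x_s,\bar p_s)=\xi(s),\qquad s\in[t,T].
\]
Hence (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Any $k>\omega(T-t)/\pi$ times in $[t,T)$, together with $T$, bound $k$ intervals of total length less than $k\pi/\omega$. So (iii)$\Rightarrow$(iv). Under (iv), integration by parts and Wirtinger's inequality give
\begin{equation}\label{eq:sturm}
\int_{s_1}^{s_2}\|\dot\xi\|^2ds=\int_{s_1}^{s_2}\ip{\nabla^2V(\bar x_s)\xi}{\xi}\,ds\le\frac{\omega^2(s_2-s_1)^2}{\pi^2}\int_{s_1}^{s_2}\|\dot\xi\|^2ds .
\end{equation}
Thus $\xi$ vanishes on $[s_1,s_2]$, and hence everywhere. So $r=0$, which is (i).

It remains to treat (v). Differentiating $y(h+s,z)=y(h,\Phi_s(z))$ at $s=0$ gives $w=Av-B\nabla V(x)$. If $B^*r=0$, then \eqref{eq:dG} yields $\partial_hG=\ip{A^*r}{v}-H(x,v)$ and $\nabla_xG=A^*r-v$. Therefore
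\begin{equation}\label{eq:defect}
B^*r=0\quad\Longrightarrow\quad\partial_hG+H(x,\nabla_xG)=\tfrac12\|A^*r\|^2 .
\end{equation}
Since $A^*$ is injective on $\ker B^*$, (v) is equivalent to $r=0$.
\end{proof}

\begin{remark}
Together with Lemma \ref{lem:basic}(a), the equivalence (i)$\Leftrightarrow$(ii) is \cite[Theorem 4.11]{BDMY} under the weaker assumptions \eqref{eq:ass}. Since $A^*r=\nabla_x\bar J_T-p$, the last step also recovers \cite[Theorem 4.15]{BDMY}. Taking $s_2=T$ in (iv) shows that $\Wp_T(t,x)=\Wu_T(t,x)$ whenever $T-t<\pi/\omega$. \hfill$\square$
\end{remark}

Condition (iv) identifies all sets of times that can replace $[t,T]$ in (ii).

\begin{proposition}\label{prop:sharp}
Let $\dim\cX\ge2$, $\omega>0$ and $0\le t<T$. Let $\mathcal T\subset[t,T]$ be such that distinct points of $\mathcal T\cup\{T\}$ are at least $\pi/\omega$ apart. There exist a smooth $V$ with $\nabla^2V\le\omega^2\M$ and with bounded derivatives of each order at least two, a linear $\psi$, and a characteristic such that \eqref{eq:test} holds on $\mathcal T$ but $\bar u$ is not stationary.
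\end{proposition}

\begin{proof}
Let $\Lambda$ be the open interval between two consecutive points of $\mathcal T\cup\{T\}$. Choose $\rho_\Lambda\in C^\infty(\R)$ positive on $\Lambda$ and zero elsewhere. The lowest Dirichlet eigenvalue of $-d^2/ds^2-\omega^2+\theta\rho_\Lambda$ on $\Lambda$ is continuous in $\theta$ and nonpositive at $\theta=0$. It is positive for large $\theta$: otherwise normalized eigenfunctions would be bounded in $H^1$, and would have an $L^2$ limit point $\eta\ne0$ with $\int\rho_\Lambda\eta^2=0$. So the eigenvalue vanishes at some $\theta_\Lambda\ge0$. Put $\rho\doteq\sum_\Lambda\theta_\Lambda\rho_\Lambda$. Going backwards through the intervals, we see that the solution of
\[
\ddot\eta+(\omega^2-\rho)\,\eta=0,\qquad\eta(T)=0,\quad\dot\eta(T)=1,
\]
vanishes on $\mathcal T$.

Choose $\chi\in C_c^\infty(\R)$ with $\chi(\sigma)=\sigma^2/2$ on $[-1,1]$. Choose a smooth convex $\zeta$ that vanishes near $0$ and has $\zeta''=\|\rho\|_\infty(1+\|\chi''\|_\infty)$ outside $[-1,1]$. Let $x_1,x_2$ be the coordinates along orthonormal vectors $e_1,e_2$, and set
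\[
V(x)\doteq\tfrac12\omega^2x_2^2-\rho(x_1/L)\,\chi(x_2)-\zeta(x_2),\qquad\psi(x)\doteq x_2-Lx_1 .
\]
On the span of $e_1,e_2$,
\[
\omega^2I-\nabla^2V=\begin{pmatrix}\omega^2+\rho''\chi/L^2&\rho'\chi'/L\\ \rho'\chi'/L&\rho\chi''+\zeta''\end{pmatrix}.
\]
The last entry is at least $\rho$. Since $\rho\ge0$, Taylor's formula gives $(\rho')^2\le2\|\rho''\|_\infty\,\rho$. So the matrix is nonnegative everywhere once $L$ is large. The curve $\bar x_s=Ls\,e_1$ is a trajectory with residual $r=e_2$. The Jacobi field in the preceding proof is $\eta\,e_2$, which vanishes on $\mathcal T$.
\end{proof}

\section{Equivalence of the stationary control problems}\label{sec:value}

In this section we assume, in addition to \eqref{eq:ass}, that
\begin{equation}\label{eq:ass2}
n\doteq\dim\cX<\infty,\qquad V\in C^3(\cX;\R).
\end{equation}

\begin{definition}
For $h>0$, let $\nu(h,z)\doteq\dim\ker B(h,z)$ be the dimension of the space of Jacobi fields along the trajectory from $z$ that vanish at $0$ and $h$. If $\nu(h,z)>0$, then $h$ is a \emph{conjugate time}, of multiplicity $\nu(h,z)$.

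For $T\in(0,\infty]$, the potential \emph{splits up to time $T$} if there is an $\M$-orthogonal decomposition $\cX=\cX_1\oplus\cX_2$ such that
\[
V(x_1+x_2)=V_1(x_1)+V_2(x_2),\qquad x_i\in\cX_i,
\]
where $V_1$ is a quadratic polynomial with positive definite Hessian, and no trajectory of $V_2$ has a conjugate time in $(0,T)$. Either subspace may be zero.
\end{definition}

The quadratic terminal costs used below are
\[
\psi_{c,\hat x}(x)\doteq\tfrac c2\ip{x-\hat x}{\M(x-\hat x)},\qquad c>0,\quad\hat x\in\cX .
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ass} and \eqref{eq:ass2}, and let $T\in(0,\infty)$. The following are equivalent:
\begin{enumerate}
\item[(i)] for every $\psi\in C^1(\cX;\R)$, $\Wp_T=\Wu_T$ everywhere on $(0,T]\times\cX$;
\item[(ii)] for every $\psi=\psi_{c,\hat x}$, $\Wp_T=\Wu_T$ almost everywhere on $(0,T)\times\cX$;
\item[(iii)] for every $h\in(0,T)$, the function $\nu(h,\cdot)$ is constant on $\cX^2$;
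\item[(iv)] $V$ splits up to time $T$.
\end{enumerate}
If these statements fail, then for every sufficiently large $c$ there exist $\hat x\in\cX$, a nonempty open set $\Omega\subset(0,T)\times\cX$ and $g\in C^1(\Omega;\R)$ such that, for $\psi=\psi_{c,\hat x}$,
\begin{equation}\label{eq:branch}
\begin{gathered}
g(t,x)\in\Wp_T(t,x)\quad\text{and}\quad-\partial_tg+H(x,\nabla_xg)>0\qquad\text{on }\Omega,\\
g(t,x)\notin\Wu_T(t,x)\qquad\text{for a.e. }(t,x)\in\Omega .
\end{gathered}
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:quad}
Assume \eqref{eq:ass} and \eqref{eq:ass2}, and let $V$ be bounded below. Then $\Wp_T=\Wu_T$ on $[0,T]\times\cX$ for all $T>0$ and all $\psi\in C^1(\cX;\R)$ if and only if $V$ is a polynomial of degree at most two.
\end{corollary}

The proof has two main parts. If some conjugate time varies with the trajectory, we use it to construct the branch $g$. If none does, we show that the trajectories refocus along a fixed subspace, on which the motion is harmonic. Both parts need some facts about conjugate times.

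\subsection{Conjugate times}

To obtain estimates that are uniform on $\cX^2$, we compactify the set of Jacobi equations. Let $\cR$ be the set of measurable maps $R$ from $[0,\infty)$ to the self-adjoint operators on $\cX$ with $\|R(s)\|\le K$ a.e. It is compact and metrizable in the weak-$*$ topology of $L^\infty$. Let $B_R$ solve $\ddot B_R=-RB_R$ with $B_R(0)=0$ and $\dot B_R(0)=I$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:tau}
For each $h$, the map $R\mapsto B_R(h)$ is continuous. There are continuous functions $\tau_1\le\tau_2\le\cdots$ from $\cR$ to $(0,\infty]$ such that, for all $h,s\in(0,\infty)$,
\begin{equation}\label{eq:tau}
\dim\ker B_R(h)=\#\{k:\tau_k(R)=h\},\qquad\tau_k(R)\le s+\tau_k(R(s+\cdot)).
\end{equation}
If $h\le\tau_1(R)$, then $\int_0^h\ip{R\eta}{\eta}\,ds\le\int_0^h\|\dot\eta\|^2ds$ for all $\eta\in H_0^1((0,h);\cX)$.
\end{lemma}

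Put $R_z(s)\doteq\nabla^2V(y(s,z))$ and $\tau_k(z)\doteq\tau_k(R_z)$. Then $B(h,z)=B_{R_z}(h)$. By dominated convergence $z\mapsto R_z$ is continuous, and hence so is each $\tau_k$. Since $\tau_k(z)\le h$ exactly when $\sum_{h'\le h}\nu(h',z)\ge k$, statement (iii) of Theorem \ref{thm:main} is equivalent to
\begin{equation}\label{eq:const}
\min(\tau_k,T)\ \text{ is constant on $\cX^2$ for every $k$.}
\end{equation}
We also use this condition with $T=\infty$.

\begin{lemma}\label{lem:uniform}
If \eqref{eq:const} holds and $0<h<T$, there is $\gamma>0$ such that
\[
\|B(h,z)\,e\|\ge\gamma\,\dist(e,\ker B(h,z))\qquad\text{for all }z\in\cX^2,\ e\in\cX .
\]
\end{lemma}

\begin{proof}
By continuity, each $\min(\tau_k,T)$ is constant on the closure of $\{R_z:z\in\cX^2\}$. By \eqref{eq:tau}, $B_R(h)$ has constant rank on this compact set. If the rank is zero, there is nothing to prove. Otherwise the least nonzero singular value is continuous there, and so has a positive minimum.
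\end{proof}

\begin{lemma}\label{lem:moving}
If \eqref{eq:const} fails, there exist $k,m\ge1$ and a nonempty open set $\cO\subset\cX^2$ on which $\tau\doteq\tau_k$ is $C^1$ and satisfies
\[
\tau(z)<T,\qquad\nu(\tau(z),z)=m,\qquad\nabla_v\tau(z)\ne0 .
\]
\end{lemma}

\begin{proof}
Consider the pairs $(k,z)$ with $\tau_k(z)<T$. Call such a pair \emph{flat} if $\tau_k(x,v)$ is independent of $v$ on a product neighbourhood of $z$.

Suppose first that all pairs are flat. For each $x$ and each $h<T$, the set $\{v:\tau_k(x,v)=h\}$ is then open and closed. Hence $\theta_k\doteq\min(\tau_k,T)$ is a continuous function of $x$ alone, and \eqref{eq:tau} gives $\theta_k(x)\le s+\theta_k(y(s,x,v))$. Given $x'$, take $v=(x'-x)/s$. The curve $q(\sigma)=y(s\sigma,x,v)$ solves $\ddot q=-s^2\nabla V(q)$ with initial data $(x,x'-x)$, so $y(s,x,v)\to x'$ as $s\to0$. Thus $\theta_k(x)\le\theta_k(x')$ for all $x,x'$. This gives \eqref{eq:const}, a contradiction.

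Choose a pair $(k,z_0)$ that is not flat and for which $m\doteq\nu(\tau_k(z_0),z_0)$ is minimal. Let $\mathcal J$ be the set of the $m$ consecutive indices $j$ with $\tau_j(z_0)=\tau_k(z_0)$. Take a product of open balls $\cO_1\times\cO_2$ about $z_0$ on which $\tau_j<T$ and $\tau_j\ne\tau_i$ for all $j\in\mathcal J$ and $i\notin\mathcal J$. On this set, put
\[
\Delta\doteq\max_{j\in\mathcal J}\tau_j-\min_{j\in\mathcal J}\tau_j .
\]
If $\Delta(z)>0$, then each $\tau_j(z)$ with $j\in\mathcal J$ has multiplicity less than $m$, so $(j,z)$ is flat. Every positive level set of $\Delta(x,\cdot)$ is therefore open and closed in $\cO_2$. Consequently, for each $x\in\cO_1$, either $\Delta(x,\cdot)\equiv0$, or $\Delta(x,\cdot)$ is a positive constant and $\tau_k(x,\cdot)$ is constant on $\cO_2$.

Let $\cO_1'$ be the set of $x\in\cO_1$ for which $\tau_k(x,\cdot)$ is not constant on $\cO_2$. It is open, and it is nonempty because $(k,z_0)$ is not flat. On $\cO_1'\times\cO_2$ we have $\Delta=0$, so $\tau=\tau_k$ has multiplicity $m$ there.

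It remains to show that $\tau$ is $C^1$ on this set, since we may then take for $\cO$ the part where $\nabla_v\tau\ne0$. Fix a point $z_1$ in it, and put $h_1=\tau(z_1)$, $N=\ker B(h_1,z_1)$ and $N'=\ker B(h_1,z_1)^*$. Write $B(h,z)$ as a block matrix $(B_{ij})$ from $N\oplus N^\perp$ to $N'\oplus(N')^\perp$. At $(h_1,z_1)$, the block $B_{22}$ is invertible and the others vanish. Near this point the Schur complement $\Sigma\doteq B_{11}-B_{12}B_{22}^{-1}B_{21}$ is $C^1$, and $\dim\ker\Sigma=\dim\ker B$. Hence $\Sigma(\tau(z),z)=0$. By Lemma \ref{lem:basic}(c), $\partial_h\Sigma(h_1,z_1)=\dot B|_N\ne0$. The implicit function theorem, applied to a suitable entry of $\Sigma$, shows that the continuous function $\tau$ is $C^1$ near $z_1$.
\end{proof}

\subsection{Spurious branches and the HJB equation}

Call $v$ \emph{spurious} at $(h,x)$ if $B^*r=0$ and $r\ne0$ at $(h,x,v)$. Such a $v$ is stationary for $G(h,x,\cdot)$, but does not give a stationary control. The next lemma shows that a moving conjugate time produces spurious velocities over an open set of $(h,x)$, for one fixed terminal cost.

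\begin{lemma}\label{lem:spurious}
Let $T<\infty$ and suppose that \eqref{eq:const} fails. For every sufficiently large $c$ there exist $\hat x\in\cX$, a nonempty open set $\Omega'\subset(0,T)\times\cX$ and $v\in C^1(\Omega';\cX)$ such that, for $\psi=\psi_{c,\hat x}$, the velocity $v(h,x)$ is spurious at every $(h,x)\in\Omega'$.
\end{lemma}

\begin{proof}
Take $\cO,\tau,m$ from Lemma \ref{lem:moving}. Since $B(\tau(z),z)$ is $C^1$ and of constant rank,
\[
\cS\doteq\{(z,b)\in\cO\times\cX:\ B(\tau(z),z)^*b=0\}
\]
is a $C^1$ vector bundle over $\cO$, of total dimension $2n+m$. Define $\Theta:\cS\to\R\times\cX^2$ by
\[
\Theta(z,b)\doteq\big(\tau(z),\ x,\ y+(w-b)/c\big),
\]
with $y,w$ evaluated at $(\tau(z),z)$. The last component equals $\hat x$ exactly when $b=w+c(y-\hat x)$, that is, when $b$ is the residual for $\psi_{c,\hat x}$.

Fix $(z_0,b_0)\in\cS$ with $z_0=(x_0,v_0)$ and $b_0\ne0$. We show that $\Theta$ is a submersion at this point for large $c$. It then has a local $C^1$ right inverse along which $b\ne0$, and freezing the last argument of that inverse proves the lemma.

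Below, all operators are evaluated at $(\tau(z_0),z_0)$. Let $\Gamma$ be the Hessian of $v\mapsto\ip{b_0}{y(\tau(z_0),x_0,v)}$ at $v_0$. Differentiating $B^*b=0$ shows that each tangent vector $(\delta x,\delta v,\delta b)$ to $\cS$ with $\delta x=0$ satisfies
\begin{equation}\label{eq:tangent}
\ip{\nabla_v\tau}{\delta v}\,\dot B^*b_0+\Gamma\,\delta v+B^*\delta b=0 .
\end{equation}
Every $\delta v\in\cX$ occurs in such a vector. Pairing \eqref{eq:tangent} with $a\in N\doteq\ker B$ therefore gives
\begin{equation}\label{eq:Gamma}
\Gamma a=-\ip{b_0}{\dot Ba}\,\nabla_v\tau,\qquad a\in N .
\end{equation}
A vector in $\ker D\Theta$ has $\delta x=0$, $\ip{\nabla_v\tau}{\delta v}=0$ and $\delta b=(\dot B+cB)\,\delta v$. It is thus determined by $\delta v$, and \eqref{eq:tangent} gives $Q_c\,\delta v=0$, where
\[
Q_c\doteq\Gamma+B^*\dot B+c\,B^*B .
\]
By Lemma \ref{lem:basic}(c), $Q_c$ is self-adjoint and agrees with $\Gamma$ on $N$.

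Since $0\ne b_0\in\dot BN$, the space $N_0\doteq\{a\in N:\ip{b_0}{\dot Ba}=0\}$ has dimension $m-1$. Let $a_1\in N$ be a unit vector orthogonal to $N_0$. By \eqref{eq:Gamma}, $Q_c$ vanishes on $N_0$, while $Q_ca_1$ is nonzero and independent of $c$. On $N_0^\perp=\R a_1\oplus N^\perp$ we therefore have
\[
Q_c=\begin{pmatrix}\alpha&\beta^*\\ \beta&Q_c'\end{pmatrix},\qquad Q_c'=Q_0'+c\,B^*B|_{N^\perp},
\]
with $(\alpha,\beta)\ne0$ independent of $c$. For large $c$, the operator $Q_c'$ is positive definite, and $(Q_c')^{-1}\to0$ as $c\to\infty$. The Schur complement $\alpha-\ip{\beta}{(Q_c')^{-1}\beta}$ is then nonzero for all large $c$: it tends to $\alpha$, and it is negative if $\alpha=0$. Hence $\ker Q_c=N_0$. It follows that $D\Theta$ has rank at least $(2n+m)-(m-1)=2n+1$, as required.
\end{proof}

A spurious velocity may have the same cost as some stationary control. Along a branch, however, this happens only on a null set.

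\begin{lemma}\label{lem:null}
Let $\psi\in C^2(\cX;\R)$, let $\Omega'\subset(0,T)\times\cX$ be open, and let $v\in C^1(\Omega';\cX)$ be spurious at every point. Then $g(t,x)\doteq G(T-t,x,v(T-t,x))$ satisfies \eqref{eq:branch} on $\Omega\doteq\{(t,x):(T-t,x)\in\Omega'\}$.
\end{lemma}

\begin{proof}
Since $\nabla_vG=0$ along the branch, we have $g\in\Wp_T$, $\partial_tg=-\partial_hG$ and $\nabla_xg=\nabla_xG$. By \eqref{eq:defect} and Lemma \ref{lem:basic}(c), $-\partial_tg+H(x,\nabla_xg)=\frac12\|A^*r\|^2>0$.

By Lemma \ref{lem:basic}(a), stationary controls are parametrized by their terminal points $q\in\cX$, through $(x,v')=\Phi_{t-T}(q,-\nabla\psi(q))$. The map $\Xi(t,q)\doteq(t,x)$ is a $C^1$ map between spaces of dimension $n+1$. By Sard's theorem, its critical values form a null set. Cover its regular points by countably many open sets on which it is a diffeomorphism. On the image of the $j$th set, the cost of the corresponding control is a $C^1$ function $g_j(t,x)$. At a regular value of $\Xi$, every element of $\Wu_T(t,x)$ is one of the numbers $g_j(t,x)$.

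Formula \eqref{eq:dG} with $r=0$ gives $-\partial_tg_j+H(x,\nabla_xg_j)=0$. So the differential of $g-g_j$ vanishes nowhere on their common domain, and $\{g=g_j\}$ is a null set. Taking the union over $j$ completes the proof.
\end{proof}

\subsection{Splitting of the potential}

\begin{proposition}\label{prop:split}
Assume \eqref{eq:ass} and \eqref{eq:ass2}, and let $T\in(0,\infty]$. If \eqref{eq:const} holds, then $V$ splits up to time $T$.
\end{proposition}

\begin{proof}
We use induction on $n$. If there is no conjugate time in $(0,T)$, take $\cX_1=\{0\}$. Otherwise the first conjugate time is a constant $\tau<T$, of constant multiplicity $m\ge1$. In this proof $\Phi,y,w,A,B,\dot B$ are evaluated at $h=\tau$. Let $N(z)\doteq\ker B(z)$, and let $P(z)$ be the orthogonal projection onto $N(z)$. Since $B$ has constant rank, $P$ is $C^1$.

\smallskip
\emph{Step 1: refocusing occurs along affine subspaces.}
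The map $\Pi(z)\doteq(x,y(z))$ has constant rank $2n-m$, and $\ker D\Pi(z)=\{0\}\times N(z)$. By Lemma \ref{lem:basic}(c), the orthogonal complement of the range of $D\Pi(z)$ is
\[
\{(-A^*b,b):b\in\ker B^*\}=\{(-a,\dot Ba):a\in N(z)\}.
\]
By the constant rank theorem, $\Pi$ maps a suitable neighbourhood of any point onto a submanifold whose tangent space at $\Pi(z)$ is the range of $D\Pi(z)$. This range is therefore locally constant on each fibre of $\Pi$. By the displayed formula, so are $N(z)$ and $\dot B(z)|_{N(z)}$. Each component of a fibre is thus a closed connected submanifold with constant tangent space, that is, a complete affine subspace. Since $D_vw=\dot B$, we obtain
\begin{equation}\label{eq:affine}
\Phi(x,v+a)=\big(y(z),\,w(z)+\dot B(z)a\big),\qquad N(x,v+a)=N(z),\qquad a\in N(z).
\end{equation}

\emph{Step 2: these subspaces are parallel.}
Fix $e\in\cX$, and put $z_\lambda\doteq(x,v+\lambda P(z)e)$ for $\lambda\in\R$. Differentiate the identity $y(z_\lambda)=y(z)$ with respect to $z$ in a direction $\delta z$. Writing $P'\doteq DP(z)\,\delta z$, we find
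\[
\lambda\,B(z_\lambda)P'e=\big(Dy(z)-Dy(z_\lambda)\big)\,\delta z .
\]
The right side is bounded in $\lambda$. By Lemma \ref{lem:uniform} and \eqref{eq:affine}, the left side has norm at least $\gamma|\lambda|\,\|(I-P(z))P'e\|$. Hence $P'=PP'$, and taking adjoints gives $P'=P'P$. But $P^2=P$ implies $P'=PP'+P'P$, so $P'=0$. Thus $N$ and $P$ are constant.

\smallskip
\emph{Step 3: the refocusing map is an affine isometry.}
Reversing time in the Jacobi equation gives $\ker B(z)^*=N(y,-w)=N$. Hence $PB=0$, and $O(z)\doteq\dot B(z)|_N$ maps $N$ onto itself. By \eqref{eq:affine} and conservation of energy, $H(x,v+a)=H(y,w+Oa)$ for all $a\in N$. Comparing quadratic terms shows that $O$ is orthogonal. By Lemma \ref{lem:basic}(c), $A^*|_N=O^{-1}=O^*$, so $PA=OP$. The identities $PA=OP$ and $PB=0$ show that
\begin{equation}\label{eq:f}
Py(z)=f(Px)
\end{equation}
for a map $f\in C^2(N;N)$ whose derivative $Df(Px)=O(z)$ is everywhere orthogonal. The trilinear form $\ip{D^2f(a,a')}{Df\,a''}$ is symmetric in $(a,a')$ and antisymmetric in $(a',a'')$, so it vanishes. Thus $O$ is constant and $f$ is affine.

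\smallskip
\emph{Step 4: the variables separate.}
Consider the vector fields $F(x,v)\doteq(v,-\nabla V(x))$ and $Z_a\doteq(0,a)$, for $a\in N$. The $C^2$ diffeomorphism $\Phi$ carries $F$ to itself and, by \eqref{eq:affine}, $Z_a$ to $Z_{Oa}$. It preserves Lie brackets of $C^1$ fields, and
\[
[Z_a,F]=(a,0),\qquad[[Z_a,F],F]=(0,-\nabla^2V(x)a).
\]
Hence $D\Phi(z)\,(0,\nabla^2V(x)a)=(0,\nabla^2V(y)Oa)$. The first component says that $\nabla^2V(x)a\in N$. So $\nabla^2V(x)$ preserves $N$ for every $x$, and
\[
V(x)=U(Px)+\widehat V((I-P)x)
\]
for $C^3$ potentials $U$ on $N$ and $\widehat V$ on $N^\perp$ with bounded Hessians. Every trajectory of $U$ has first conjugate time $\tau$, of full multiplicity $m$.

\smallskip
\emph{Step 5: the motion in $N$ is antiperiodic.}
By \eqref{eq:f}, every solution of $\ddot q=-\nabla U(q)$ satisfies $q(s+\tau)=f(q(s))$. Applying this also to $q(-s)$ gives $f\circ f=\mathrm{id}$. An affine involution has a fixed point, so after a translation we may assume $f=O$. We also normalize $U(0)=0$.

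The solution starting at rest at $0$ is even, and it is at rest at $0$ again at time $\tau$. So it is $\tau$-periodic, and $\dot q(\tau/2)=\dot q(-\tau/2)=-\dot q(\tau/2)$. The Jacobi field $\dot q$ therefore vanishes at $0$ and $\tau/2$. As $\tau/2$ is not a conjugate time, $\dot q\equiv0$, and $0$ is an equilibrium. Its Jacobi equation has constant coefficients, and its first conjugate time $\tau$ has full multiplicity. Hence $\nabla^2U(0)=\omega_0^2I$ with $\omega_0\doteq\pi/\tau$, and $O=\cos(\omega_0\tau)I=-I$. All solutions therefore satisfy
\begin{equation}\label{eq:anti}
q(s+\tau)=-q(s).
\end{equation}

\emph{Step 6: $U$ is quadratic.}
The solution starting at rest at $q_0$ is even, so $q(\tau/2)=0$ by \eqref{eq:anti}. The flow at time $-\tau/2$ is Lipschitz and fixes the origin. Hence $U(q_0)=\frac12\|\dot q(\tau/2)\|^2\ge\epsilon\|q_0\|^2$ for a fixed $\epsilon>0$. There is thus a probability measure $\mu$ on $N^2$ with density proportional to $\exp(-\frac12\|v\|^2-U(q))$. It is invariant under the flow, by Liouville's theorem. Integration by parts gives
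\begin{equation}\label{eq:gibbs}
\int\|v\|^2d\mu=m,\qquad\int\|\nabla U\|^2d\mu=\int\tr\nabla^2U\,d\mu .
\end{equation}
Apply the last assertion of Lemma \ref{lem:tau} with $h=\tau$ and $\eta(s)=\sin(\omega_0s)\,e_i$, where $(e_i)$ is an orthonormal basis of $N$. Summing over $i$ and averaging over initial states with respect to $\mu$ yields
\begin{equation}\label{eq:upper}
\int\tr\nabla^2U\,d\mu\le m\,\omega_0^2 .
\end{equation}
On the other hand, by \eqref{eq:anti}, the Fourier series of any solution $q$ contains only odd multiples of the frequency $\omega_0$. Therefore
\[
\int_0^\tau\|\ddot q\|^2-\omega_0^2\|\dot q\|^2\,ds\ge0,
\]
with equality only if $\ddot q=-\omega_0^2q$. The left side is continuous in the initial state. Its $\mu$-average is $\tau\int(\|\nabla U\|^2-\omega_0^2\|v\|^2)\,d\mu$, which is nonpositive by \eqref{eq:gibbs} and \eqref{eq:upper}. So equality holds for every solution, and $U(q)=\frac12\omega_0^2\|q\|^2$.

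\smallskip
Finally, the multiplicities for $V$ are the sums of those for $U$ and $\widehat V$, and those for $U$ do not depend on the trajectory. So $\widehat V$ satisfies \eqref{eq:const} on $N^\perp$, and the induction hypothesis completes the proof.
\end{proof}

\subsection{Comparison of the value functions}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (i)$\Rightarrow$(ii). If (iii) fails, then Lemmas \ref{lem:spurious} and \ref{lem:null} give \eqref{eq:branch}, so (ii) fails. This also proves the final assertion, once the equivalence is known. Proposition \ref{prop:split} gives (iii)$\Rightarrow$(iv).

Assume (iv), and let $\psi\in C^1(\cX;\R)$. At $t=T$ both value functions equal $\{\psi(x)\}$, so let $0<h=T-t<T$. Suppose that $\nabla_vG(h,z)=0$, and put $r=r(h,z)$. By Lemma \ref{lem:basic}, the Jacobi field with $\xi(h)=0$ and $\dot\xi(h)=r$ also vanishes at $0$. Its $\cX_2$-component is zero, because $h$ is not a conjugate time for $V_2$. Since $V_1$ is quadratic,
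\[
s\mapsto y(s,z)-\lambda\,\xi(s)
\]
is an exact trajectory for every $\lambda\in\R$. These trajectories have the same endpoints and horizon, so they have the same cost by \eqref{eq:dG}. Their residuals are $(1-\lambda)r$. Taking $\lambda=1$ shows that $G(h,z)\in\Wu_T(t,x)$. Thus $\Wp_T(t,x)\subset\Wu_T(t,x)$, and Lemma \ref{lem:basic}(b) gives the reverse inclusion. This proves (i).
\end{proof}

The corollary needs one more lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:hopf}
Assume \eqref{eq:ass} and \eqref{eq:ass2}. If $V$ is bounded below and no trajectory has a conjugate time, then $V$ is constant.
\end{lemma}

\begin{proof}[Proof of Corollary \ref{cor:quad}]
If equality always holds, Theorem \ref{thm:main} gives \eqref{eq:const} for every finite $T$, and so for $T=\infty$. By Proposition \ref{prop:split}, $V$ splits up to time $\infty$. The summand $V_2$ is bounded below, so it is constant by Lemma \ref{lem:hopf}.

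Conversely, if $V$ is a polynomial of degree at most two, the Jacobi equation does not depend on the trajectory. Statement (iii) of Theorem \ref{thm:main} then holds for every $T$. The case $t=0$ is included, because the value functions depend on $t$ and $T$ only through $T-t$.
\end{proof}

\section{Two examples}\label{sec:ex}

\subsection{One-dimensional systems}

In dimension one, every $C^2$ terminal cost detects the failure of equivalence, and the threshold does not depend on the cost.

\begin{proposition}
Let $\cX=\R$, and let $V\in C^3(\R)$ have bounded second derivative and not be a polynomial of degree at most two. Put $T^*\doteq\inf_z\tau_1(z)\in(0,\infty]$, and fix any $\psi\in C^2(\R)$. If $T\le T^*$, then $\Wp_T=\Wu_T$ on $(0,T]\times\R$. If $T>T^*$, then \eqref{eq:branch} holds for some $C^1$ function $g$ on a nonempty open set $\Omega\subset(0,T)\times\R$.
\end{proposition}

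\begin{proof}
The potential splits up to time $T$ exactly when $T\le T^*$, so Theorem \ref{thm:main} gives the first claim. For $T>T^*$, it shows that \eqref{eq:const} fails. Take $\cO$ and $\tau=\tau_k$ from Lemma \ref{lem:moving}. The scalar $B(\tau(z),z)$ vanishes on $\cO$.

The continuous map $z\mapsto(y,w)=\Phi_{\tau(z)}(z)$ is injective on $\cO$. Indeed, the Jacobi field $B(\cdot,z)$ vanishes at $0$ and $\tau(z)$ and has $k-1$ zeros between them. Reversing time gives $\tau(z)=\tau_k(y,-w)$, so $(y,w)$ determines $\tau(z)$ and then $z$. By invariance of domain the image is open, so it is not contained in the graph $\{w=-\psi'(y)\}$. Hence $r(\tau(z_0),z_0)\ne0$ for some $z_0\in\cO$.

Since $\partial_v\tau\ne0$, the equation $\tau(x,v)=h$ has a $C^1$ solution $v(h,x)$ near this point. This solution is spurious, and Lemma \ref{lem:null} applies.
\end{proof}

For the pendulum $V(x)=\omega^2(1-\cos x)$ with unit mass, \eqref{eq:sturm} gives $\tau_1\ge\pi/\omega$, with equality at the stable equilibrium. So, for each $C^2$ terminal cost, the value functions agree on $(0,T]\times\R$ if and only if $T\le\pi/\omega$. For its linearization, the mass-spring system of \cite[Section 5]{BDMY}, they agree for all $T$.

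\subsection{An infinite-dimensional system}

Corollary \ref{cor:quad} fails in infinite dimensions. Let $\cX=L^2([1,2],\varrho)$, where $d\varrho=6(\lambda-1)(2-\lambda)\,d\lambda$. Let $\M=I$, let $e$ be the constant function $1$, which is a unit vector, and set
\[
V(x)\doteq\tfrac12\int\lambda\,x(\lambda)^2\,d\varrho+\tfrac14\cos\ip{e}{x}.
\]
This potential is smooth and uniformly convex, has bounded Hessian, and is not a polynomial.

Let $\xi$ be a Jacobi field vanishing at $0$ and at some $h>0$. Then $-\ddot\xi=\lambda\xi+f(s)\,e$ for a scalar function with $|f|\le\frac14|\ip{e}{\xi}|$. With $\alpha_k\doteq(k\pi/h)^2$, the sine coefficients on $[0,h]$ satisfy
\[
(\alpha_k-\lambda)\,\xi_k(\lambda)=f_k\qquad\text{for a.e. }\lambda\in[1,2].
\]
If $\alpha_k\in(1,2)$, square integrability forces $f_k=0$ and $\xi_k=0$. Otherwise $|\ip{e}{\xi_k}|\le|f_k|\int|\alpha_k-\lambda|^{-1}d\varrho\le3|f_k|$. Parseval's identity gives $\|\ip{e}{\xi}\|_{L^2}\le\frac34\|\ip{e}{\xi}\|_{L^2}$. Hence $f=0$, and then $\xi=0$. By Lemma \ref{lem:basic}, $B^*$ is injective for every $h>0$. So $\Wp_T=\Wu_T$ for all $T$ and all $\psi\in C^1(\cX;\R)$.

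\appendix
\section*{Appendix}

\section{Proofs of Lemmas \ref{lem:tau} and \ref{lem:hopf}}

\begin{proof}[Proof of Lemma \ref{lem:tau}]
If $R_j\to R$ in $\cR$, the functions $B_{R_j}$ are bounded in $C^1([0,h])$ by Gronwall's inequality. Every uniform limit point solves $B(s)=sI-\int_0^s(s-\sigma)R(\sigma)B(\sigma)\,d\sigma$, and so equals $B_R$. This proves the first assertion.

Next, the positive zeros of $\det B_R$ are isolated. Otherwise there are $h_j\to h$ with $h_j\ne h$, and unit vectors $a_j\to a$, such that $B_R(h_j)a_j=0$. Then $B_R(h)a=0$, and $b\doteq\dot B_R(h)a\ne0$ by uniqueness for the linear equation. The Wronskian identity $B_R^*\dot B_R=\dot B_R^*B_R$ gives $B_R(h)^*b=0$. Hence
\[
0=\Big\langle b,\,\frac{B_R(h_j)-B_R(h)}{h_j-h}\,a_j\Big\rangle\longrightarrow\|b\|^2,
\]
a contradiction.

With $E$ ranging over the $k$-dimensional subspaces of $H_0^1((0,h);\cX)$, define
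\[
\mu_k(h,R)\doteq\sup_E\ \min_{0\ne\eta\in E}\ \frac{\int_0^h\ip{R\eta}{\eta}\,ds}{\int_0^h\|\dot\eta\|^2\,ds}.
\]
The numerator defines a compact self-adjoint operator on $H_0^1$, normed by $\|\dot\eta\|_{L^2}$. By the min-max principle, the positive $\mu_k$ are its positive eigenvalues, counted with multiplicity. The eigenspace for $1$ consists of the solutions of $\ddot\eta=-R\eta$ vanishing at $0$ and $h$. So $\dim\ker B_R(h)=\#\{k:\mu_k(h,R)=1\}$.

Extension by zero shows that $\mu_k$ is nondecreasing in $h$ and that $\mu_k(s+h,R)\ge\mu_k(h,R(s+\cdot))$. Wirtinger's inequality gives $\mu_k\le Kh^2/\pi^2$. Moreover, $\mu_k$ is jointly continuous. To see this, rescale to $[0,1]$. The coefficient becomes $h^2R(h\,\cdot)$, which is weak-$*$ continuous in $(h,R)$. The products $\eta\otimes\eta$, for $\eta\in H_0^1((0,1);\cX)$ with $\|\dot\eta\|_{L^2}\le1$, form a relatively compact subset of $L^1$. Bounded weak-$*$ convergence is uniform on such a set, so the quotients converge uniformly in $\eta$.

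By monotonicity and the isolation of zeros, $\mu_k(h,R)=1$ has at most one solution $h$. Call it $\tau_k(R)$, and set $\tau_k(R)=\infty$ if there is none. The sets $\{\tau_k<h\}=\{\mu_k(h,\cdot)>1\}$ and $\{\tau_k>h\}=\{\mu_k(h,\cdot)<1\}$ are open, so $\tau_k$ is continuous. The ordering follows from $\mu_k\ge\mu_{k+1}$, and \eqref{eq:tau} follows from the properties of $\mu_k$ above. The last assertion says that $\mu_1(h,R)\le1$ for $h\le\tau_1(R)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hopf}]
We first show, by the classical field argument, that each trajectory segment minimizes the action among piecewise $C^1$ curves with the same endpoints and duration. Take $\psi=0$ and fix $x$. By Lemma \ref{lem:uniform}, $B(h,z)^{-1}$ is bounded in $z$ for each $h>0$. Hadamard's theorem states that a $C^1$ self-map of $\R^n$ whose derivative has a uniformly bounded inverse is a diffeomorphism. Hence $(h,v)\mapsto(h,y(h,x,v))$ is a diffeomorphism of $(0,\infty)\times\cX$.

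Regard $G$ and $w$ as functions of $(h,y)$. By \eqref{eq:dG}, $dG=\ip{w}{dy}-H(y,w)\,dh$. Along any piecewise $C^1$ curve $q$ defined at positive times,
\[
\frac{d}{ds}G(s,q(s))=\ip{w}{\dot q}-\tfrac12\|w\|^2-V(q)\le\tfrac12\|\dot q\|^2-V(q),
\]
with equality for trajectories that leave $x$ at time $0$. Every trajectory segment can be extended backwards, and $x$ is arbitrary. So integration proves the claim.

Now normalize $\inf V=0$. Fix $x_0,x_1\in\cX$, and put $\varepsilon\doteq V(x_0)$ and $d\doteq\|x_1-x_0\|$. Along the trajectory $q$ starting at rest at $x_0$, conservation of energy gives $V\le\varepsilon$ and $\|\dot q\|\le\sqrt{2\varepsilon}$. Its action on $[0,3L]$ is therefore at least $-3L\varepsilon$. Compare it with the curve that moves uniformly from $x_0$ to $x_1$, rests at $x_1$, and moves uniformly to $q(3L)$, spending time $L$ on each piece. Since $V\ge0$,
\[
-3L\varepsilon\le\frac{d^2}{2L}-L\,V(x_1)+\frac{(d+3L\sqrt{2\varepsilon})^2}{2L}.
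\]
Dividing by $L$ and letting $L\to\infty$ gives $V(x_1)\le12\,V(x_0)$. Taking the infimum over $x_0$ shows that $V\equiv0$.
\end{proof}

\end{document}
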